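# ONE EPOCH, ONE STEP: A SHORT CONVERGENCE PROOF FOR PARTIAL PARTICIPATION WITH LOCAL STEPS IN THE NON-CONVEX CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated methods save communication by contacting few clients and letting each take several local steps. The algorithm *PP-EFLS* does both, and repairs the resulting selection bias at the end of each randomly timed epoch. Its existing non-convex convergence proof follows a virtual sequence round by round and relies on six lemmas. We give a short, self-contained proof that treats a whole epoch as one inexact gradient step. A single linear inequality controls the local drift, the server drift and the bias correction together. The resulting bound implies the original one with its constants and its full stepsize range. It also allows larger momentum and removes four of the six error terms.

## 1 INTRODUCTION

In federated learning, $M$ clients with different data distributions cooperate to solve

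$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\frac1M\sum_{m=1}^M f_m(x). \tag{1}$$

**Partial participation and local steps.** A server that favors some clients moves in a biased direction, and clients that take $l$ steps between communications drift apart. *PP-EFLS* (Anonymous, 2026) lets each client record how much of its contribution was under- or over-weighted. The server collects and applies these records at the end of an epoch, whose length is geometric with parameter $p$.

**The known guarantee.** In the notation of Sections 4 and 5, the main theorem of Anonymous (2026) takes $\gamma\le \frac{pq}{33Ll\alpha(\delta_1+1)}$ and $\theta\le\frac{\gamma Lp^2}{2}$, and states that

$$
\begin{aligned}
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k,0})\|^2\le{}&\frac{16\Delta}{\gamma lK}+\frac{L\gamma}{pq}\Big(24l\delta_2+16\sigma^2+384\alpha\delta_2+\frac{192\alpha\sigma^2}{l}\Big)\\
&+\frac{L^2\gamma^2\alpha}{p^3q}\big(192l^2\delta_2+96l\sigma^2\big).
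\end{aligned}\tag{2}
$$

We take the stepsize condition from that paper's appendix, since its main text misprints $L$ as $K$. Our aim is a simple proof of (2).

## 2 RELATED WORK

**Surrogates and virtual sequences.** Anonymous (2026) attributes the bias correction to the *PPBC* method of Bylinkin et al. (2025), and gives the only proof of (2) that we know. That proof applies the descent inequality in every round to a virtual sequence, as in perturbed-iterate and error-feedback analyses (Mania et al., 2017; Stich & Karimireddy, 2019). It has separate lemmas for the local drift, the local gradients and the surrogate. Three more lemmas handle the geometric distribution, including an identity from the variance-reduction literature (Lei & Jordan, 2016; Allen-Zhu, 2018). A further absorption argument transfers the surrogate bound from one epoch to the next.

**Many updates as one step.** Viewing a block of updates as a gradient step with an error is a classical idea for incremental methods (Bertsekas & Tsitsiklis, 2000). It is also used for random reshuffling (Mishchenko et al., 2020) and federated averaging (Karimireddy et al., 2020; Wang et al., 2026). The analysis closest to ours is that of Wang & Ji (2022), who apply smoothness once per block of rounds under arbitrary participation. Their blocks have fixed length and no surrogate, and they bound the drift through two nested recurrences.

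We borrow this block viewpoint, along with the standard separation of accumulated gradients from accumulated noise (Stich & Karimireddy, 2019). Our way of solving the drift inequality is a discrete form of the exponential weighting of Bielecki (1956).

## 3 OUR CONTRIBUTION

**A short proof.** We measure every iterate by its root-mean-square distance from the start of the epoch. These distances obey one linear inequality, and summing it against geometric weights gives all the estimates we need. The argument consists of one lemma and one descent step. It needs no virtual sequence and uses no result of Anonymous (2026).

**A stronger bound.** We replace the right-hand side of (2) by

$$\frac{2p\Delta}{\gamma lK}+\frac{15L\gamma}{pq}\,(l\delta_2+\sigma^2),$$

and we relax the momentum condition to $\theta\le\gamma Ll/2$.

**Explicit conventions.** Inequality (2) relies on three conventions that its original statement leaves implicit: each $f_m$ is smooth, the initial surrogate is zero, and epochs are non-empty. Appendix D shows that (2) is false if any one of them is dropped. We also give bounds that cover an arbitrary initial surrogate and empty epochs.

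## 4 PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Smoothness).** *Every $\nabla f_m$ is $L$-Lipschitz.*

Anonymous (2026) states this for $f$, but applies it to each $f_m$ in the proofs of Lemmas 5 and 6 and of the main theorem there.

**Assumption 2 (Lower bound).** *The value $f^*=\inf f$ is finite.*

**Assumption 3 (Similarity).** *There are $\delta_1,\delta_2\ge0$ such that, for all $x$,*
$$\frac1M\sum_{m=1}^M\|\nabla f_m(x)-\nabla f(x)\|^2\le\delta_1\|\nabla f(x)\|^2+\delta_2 .$$

**Assumption 4 (Noise).** *For all $m$ and $x$, the stochastic gradient $\nabla f_m(x,\xi_m)$ has mean $\nabla f_m(x)$, and $\mathbb E\|\nabla f_m(x,\xi_m)-\nabla f_m(x)\|^2\le\sigma^2$.*

**Weights.** Fix $\alpha\in[1,M]$. The weights of epoch $k$ may depend on the past in any way, subject to

$$0\le\hat\pi_m^k\le\frac\alpha M,\qquad \sum_{m=1}^M\hat\pi^k_m\le1. \tag{3}$$

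This covers the regularized simplex of Anonymous (2026), and also any vector obtained from it by zeroing coordinates.

**Randomness.** The availability indicators of client $m$ are $\eta_m^{k,h,i}\sim\mathrm{Be}(q_m)$, and $q=\min_m q_m>0$. The epoch length $H^k$ is geometric with mean $1/p$, where $p\in(0,1]$:

$$\mathbb P(H^k>h)=(1-p)^h,\qquad h=0,1,2,\dots \tag{4}$$

The length, indicators and samples of an epoch are independent of one another and of the past, including $\hat\pi^k$. Anonymous (2026) uses the mean $1/p$ when counting rounds, but sums over $\{0,1,\dots\}$ in the auxiliary lemmas. Remark 1 treats that second convention.

## 5 ALGORITHM AND THEORETICAL ANALYSIS

**Description.** Algorithm 1 restates *PP-EFLS*. Only the sum of the clients' surrogates affects the iterates, so we write $g^k$ for this sum at the end of epoch $k$. It is denoted $g^{k,H^k}$ in the original.

> **Algorithm 1** PP-EFLS (Anonymous, 2026)
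>
> **Input:** first iterate $x^{0,0}$, surrogate $g^{-1}$, stepsize $\gamma>0$, momentum $\theta\in[0,1)$, number of local steps $l\ge1$.
>
> For each epoch $k=0,\dots,K-1$:
>
> 1. Choose $\hat\pi^k$, then draw $H^k$.
> 2. For each round $h=0,\dots,H^k-1$, set $x_m^{k,h,0}=x^{k,h}$ for all $m$ and compute
> $$\begin{aligned}
> x_m^{k,h,i+1}&=x_m^{k,h,i}-\gamma\nabla f_m(x_m^{k,h,i},\xi_m^{k,h,i}),\qquad 0\le i<l,\\
> \nabla_m^{k,h}&=\sum_{i<l}\frac{\eta_m^{k,h,i}}{q_m}\nabla f_m(x_m^{k,h,i},\xi_m^{k,h,i}),\\
> x^{k,h+1}&=x^{k,h}-\gamma\Big((1-\theta)\sum_m\hat\pi_m^k\nabla_m^{k,h}+\theta g^{k-1}\Big).
> \end{aligned}$$
> 3. Apply the correction:
> $$g^k=(1-\theta)\sum_{h<H^k}\sum_m\Big(\frac1M-\hat\pi^k_m\Big)\nabla_m^{k,h},\qquad x^{k+1,0}=x^{k,H^k}-\gamma g^k .$$

**Analysis.** When the server updates of an epoch are added to the correction, the weights $\hat\pi^k$ cancel. The same cancellation underlies the virtual sequence of the original proof. With the effective stepsize $\Gamma=\gamma l/p$, it reads

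$$x^{k+1,0}=x^{k,0}-\Gamma D^k,\qquad D^k=p\sum_{h<H^k}v^{k,h},\qquad v^{k,h}=\frac{1-\theta}{lM}\sum_m\nabla_m^{k,h}+\frac\theta l\,g^{k-1}. \tag{5}$$

We work under the conditions

$$\gamma\le\frac{pq}{33Ll\alpha(\delta_1+1)},\qquad 0\le\theta\le\frac{\gamma Ll}2 . \tag{6}$$

Put $s=L\Gamma/q$. The first condition says exactly that $s\alpha(\delta_1+1)\le1/33$. A whole epoch is therefore already a short step, and rough estimates of $D^k$ will suffice. We express them through

$$G_k=\Big(\frac1M\sum_m\|\nabla f_m(x^{k,0})\|^2\Big)^{1/2},\qquad u_k=\frac{\theta}{l}\|g^{k-1}\|,\qquad B_k=G_k+\frac\sigma{\sqrt l}+u_k .$$

Let $\mathbb E_k$ denote expectation given everything up to and including the choice of $\hat\pi^k$.

**Lemma 1.** *Under Assumptions 1 and 4 and conditions (6),*

$$\mathbb E_k\|D^k\|^2\le\frac{4.6}{q}B_k^2,\qquad \mathbb E_ku_{k+1}^2\le\frac{s}{25}B_k^2,\qquad \big\|\mathbb E_kD^k-(1-\theta)\nabla f(x^{k,0})\big\|\le\frac{\sqrt s}5B_k+u_k .$$

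The proof is in Appendix B. One application of the descent inequality, in Appendix C, then gives the main result. Write $\Delta=\mathbb Ef(x^{0,0})-f^*$.

**Theorem 1.** *Under Assumptions 1–4 and conditions (6), Algorithm 1 satisfies, for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^{k,0})\|^2\le\frac{2p\Delta}{\gamma lK}+\frac{15L\gamma}{pq}(l\delta_2+\sigma^2)+\frac{6\theta^2\|g^{-1}\|^2}{l^2K}. \tag{7}$$

For $g^{-1}=0$, this implies (2) term by term: $2p\le16$, $15\le24$, $15\le16$, and the other four terms of (2) are non-negative. The original momentum range is included because $p^2\le l$.

**Corollary 1.** *Let $g^{-1}=0$ and $V=\delta_2+\sigma^2/l$. For a suitable $\gamma$, the left-hand side of (7) is at most $\varepsilon^2$ after*

$$K=\mathcal O\Big(\frac{L\Delta\,\alpha(\delta_1+1)}{q\varepsilon^2}+\frac{L\Delta V}{q\varepsilon^4}\Big)$$

*epochs, that is, after $K/p$ rounds in expectation.*

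The value of $K$ obtained from (2) has an extra factor $1/p$ in both terms, and a further factor $1+\alpha/l$ in the second. In Corollary 1, the selection parameter $\alpha$ does not enter the $\varepsilon^{-4}$ term for any number of local steps.

**Remark 1 (Empty epochs).** Suppose that (4) is replaced by $\mathbb P(H^k=j)=p(1-p)^j$ for $j\ge0$. Then (2) is false for every $p>16/17$, and at $p=1$ the method never moves. For every $p<1$, however, (7) holds with its two $1/K$ terms divided by $1-p$. This yields (2) for all $p\le8/9$. In the remaining window $8/9<p\le16/17$, it yields (2) only with the first constant $16$ replaced by $32$. These claims are proved in Appendices C and D.

## 6 CONCLUSION

In its stated stepsize range, *PP-EFLS* is an inexact gradient method with one step per epoch. Analyzing it at that scale replaces the separate estimates of drift, gradients and surrogates by one linear inequality, and gives a sharper guarantee.

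## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866, 2018.

Anonymous. Partial participation: Guarantees of local step convergence for unified client selection in the non-convex case. Submission to ICLR 2027, 2026.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10(3):627–642, 2000.

A. Bielecki. Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires. *Bull. Acad. Polon. Sci. Cl. III*, 4:261–264, 1956.

D. Bylinkin, D. Medyakov, V. Aletov, N. Bashirov, M. Diskin, and A. Beznosikov. A robust training method for federated learning with partial participation, 2025. Cited as described in Anonymous (2026).

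S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020. arXiv:1910.06378.

L. Lei and M. I. Jordan. Less than a single pass: Stochastically controlled stochastic gradient. arXiv:1609.03261, 2016.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4):2202–2229, 2017.

K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. arXiv:2006.05988, 2020.

S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022. arXiv:2205.13648.

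Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

## A AUXILIARY NOTATION AND FACTS

Fix an epoch $k$, drop the index $k$ where possible, and write $x=x^{k,0}$. Let the recursion in step 2 of Algorithm 1 run for all $h\ge0$. The resulting sequence is independent of $H$, and the algorithm uses its first $H$ rounds.

For a family of random vectors $Z_\bullet=(Z_1,\dots,Z_M)$, define

$$|Z_\bullet|=\Big(\frac1M\sum_m\mathbb E_k\|Z_m\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it obeys the triangle inequality. A single vector is treated as a constant family, so that $|Z|^2=\mathbb E_k\|Z\|^2$.

**Sums over clients.** By Cauchy–Schwarz, $|\sum_mc_mZ_m|\le(M\sum_mc_m^2)^{1/2}|Z_\bullet|$ for fixed numbers $c_m$. Let $w=\sum_m\hat\pi_m\in[0,1]$. By (3), we have $M\sum_m\hat\pi_m^2\le\alpha w$, and hence $M\sum_m(\frac1M-\hat\pi_m)^2\le1-2w+\alpha w\le\alpha$. Therefore

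$$\Big|\frac1M\sum_mZ_m\Big|\le|Z_\bullet|,\qquad\Big|\sum_m\hat\pi_mZ_m\Big|\le\sqrt\alpha\,|Z_\bullet|,\qquad\Big|\sum_m\Big(\frac1M-\hat\pi_m\Big)Z_m\Big|\le\sqrt\alpha\,|Z_\bullet| . \tag{8}$$

**Sums over rounds.** If $Z^h$ is independent of $H$, then $|\mathbf 1_{\{h<H\}}Z^h|=(1-p)^{h/2}|Z^h|$ by (4). Since $\sqrt{1-p}\le1-p/2$, the triangle inequality gives

$$\Big|\sum_{h<H}Z^h\Big|\le\sum_{h\ge0}\Big(1-\frac p2\Big)^h|Z^h| . \tag{9}$$

## B THE EPOCH LEMMA

*Proof of Lemma 1.* Define

$$r_h=\max_{0\le i<l}|x_\bullet^{h,i}-x|,\qquad b_h=B+Lr_h,\qquad\lambda=L\gamma l\sqrt{\alpha/q}.$$

Each $r_h$ is finite, because the gradients grow at most linearly and the noise has bounded variance. Since $\lambda/p=s\sqrt{\alpha q}$ and $s\alpha\le1/33$, we have both $\lambda/p\le1/33$ and $\lambda/p\le\sqrt{s/33}$. Thus

$$\frac{p}{p/2-\lambda}\le\frac{66}{31}\le\sqrt{4.6},\qquad\frac{\lambda}{p-2\lambda}\le\frac{33}{31}\sqrt{\frac s{33}}\le\frac{\sqrt s}5. \tag{10}$$

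**Step 1: one round.** Split each stochastic gradient into the exact gradient and the noise. By Assumption 1, $|\nabla f_\bullet(x_\bullet^{h,i})|\le G+Lr_h$. By Assumption 4, the noise terms of a client are martingale differences, hence orthogonal, and each has second moment at most $\sigma^2$. A sum of at most $l$ stochastic gradients from round $h$ therefore has norm at most $l(G+Lr_h)+\sqrt l\,\sigma=l(b_h-u)$.

The factor $\eta_m^{h,i}/q_m$ is independent of the local iterates and samples of round $h$, and has second moment at most $1/q$. Inserting it preserves the orthogonality and multiplies the norm of each term by at most $1/\sqrt q$. Hence

$$|x_\bullet^{h,i}-x^h|\le\gamma l\,b_h,\qquad|\nabla_\bullet^h|\le\frac{l(b_h-u)}{\sqrt q}. \tag{11}$$

**Step 2: the linear inequality.** By (8) and (11), a server step satisfies

$$|x^{h+1}-x^h|\le\gamma\big(\sqrt\alpha\,|\nabla_\bullet^h|+lu\big)\le\gamma l\sqrt{\alpha/q}\;b_h .$$

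The point $x_m^{h,i}$ is reached from $x$ by $h$ server steps followed by local steps of round $h$. So $Lr_h\le\lambda\sum_{j\le h}b_j$, that is,

$$b_h\le B+\lambda\sum_{j=0}^hb_j .$$

Take $t\in(\lambda,1]$, multiply by $(1-t)^h$, and sum over $h\le n$. Because $\sum_{h\ge j}(1-t)^h=(1-t)^j/t$, the finite sum $S_n=\sum_{h\le n}(1-t)^hb_h$ satisfies $S_n\le(B+\lambda S_n)/t$. Solving for $S_n$ and letting $n\to\infty$ gives

$$\sum_{h\ge0}(1-t)^hb_h\le\frac B{t-\lambda}. \tag{12}$$

**Step 3: the three estimates.** By (8) and (11), $|v^h|\le b_h/\sqrt q$, and the contribution of round $h$ to $g^k$ has norm at most $l\sqrt{\alpha/q}\,b_h$. Also $\theta\sqrt{\alpha/q}\le\lambda/2$ by (6). Applying (9), and then (12) with $t=p/2$, we get

$$|D|\le\frac{p}{p/2-\lambda}\cdot\frac B{\sqrt q},\qquad\frac\theta l|g^k|\le\frac{\lambda}{p-2\lambda}\,B .$$

By (10), these give the first two claims.

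For the third, unbiasedness gives

$$\mathbb E_kv^h-(1-\theta)\nabla f(x)=\frac{1-\theta}{lM}\sum_{m}\sum_{i<l}\mathbb E_k\big[\nabla f_m(x_m^{h,i})-\nabla f_m(x)\big]+\frac\theta l\,g^{k-1}.$$

This vector has norm at most $Lr_h+u=b_h-B+u$. By independence of $H$, we have $\mathbb E_kD=\sum_{h\ge0}p(1-p)^h\,\mathbb E_kv^h$, where (12) justifies exchanging sum and expectation. The weights $p(1-p)^h$ sum to one. Hence (12) with $t=p$, followed by (10), yields

$$\|\mathbb E_kD-(1-\theta)\nabla f(x)\|\le\frac{pB}{p-\lambda}-B+u=\frac{\lambda}{p-\lambda}B+u\le\frac{\sqrt s}5B+u.\qquad\square$$

## C PP-EFLS, NON-CONVEX

*Proof of Theorem 1.* Let

$$\Phi_k=f(x^{k,0})-f^*+3\Gamma u_k^2\ \ge0,\qquad a=\|\nabla f(x^{k,0})\|,\qquad V=\delta_2+\sigma^2/l .$$

Since $f$ is $L$-smooth, (5) gives $f(x^{k+1,0})\le f(x)-\Gamma\langle\nabla f(x),D\rangle+\frac{L\Gamma^2}2\|D\|^2$. Take $\mathbb E_k$ and use Lemma 1 with $L\Gamma/q=s$:

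$$
\begin{aligned}
\frac{\mathbb E_k\Phi_{k+1}-\Phi_k}\Gamma&\le-(1-\theta)a^2+a\Big(\frac{\sqrt s}5B+u\Big)+2.3\,sB^2+\frac{3s}{25}B^2-3u^2\\
&\le-\Big(\frac34-\theta\Big)a^2+2.5\,sB^2-u^2 .
\end{aligned}
$$

The second line uses $a(y+z)\le a^2/4+2y^2+2z^2$.

By Assumption 3, $G^2=a^2+\frac1M\sum_m\|\nabla f_m(x)-\nabla f(x)\|^2\le(\delta_1+1)a^2+\delta_2$. It follows that

$$2.5\,sB^2\le7.5\,s\big((\delta_1+1)a^2+V+u^2\big)\le\tfrac{15}{66}a^2+7.5\,sV+u^2,$$

because $s(\delta_1+1)\le1/33$. Conditions (6) also give $\theta\le\frac1{66}$, and $\frac34-\frac{16}{66}>\frac12$. Therefore

$$\frac{\mathbb E_k\Phi_{k+1}-\Phi_k}\Gamma\le-\frac12\|\nabla f(x^{k,0})\|^2+7.5\,sV . \tag{13}$$

Take expectations, sum over $k<K$ and use $\Phi_K\ge0$:

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^{k,0})\|^2\le\frac{2\Delta}{\Gamma K}+15\,sV+\frac{6u_0^2}K .$$

This is (7). $\square$

*Proof of Corollary 1.* Assume $\Delta>0$, since otherwise the first iterate is optimal. Let $\gamma$ be the smaller of the upper limit in (6) and $\frac pl\sqrt{q\Delta/(LVK)}$, where the latter is $+\infty$ if $V=0$. Then the right-hand side of (7) is at most

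$$\frac{66L\Delta\,\alpha(\delta_1+1)}{qK}+17\sqrt{\frac{L\Delta V}{qK}}.$$

Requiring each term to be at most $\varepsilon^2/2$ gives the claim. $\square$

*Proof of the bound in Remark 1.* If $H^k=0$, then $x^{k+1,0}=x^{k,0}$ and $u_{k+1}=0$, so $\Phi_{k+1}\le\Phi_k$. Conditionally on $H^k\ge1$, which has probability $1-p$, the length has law (4). Thus (13) holds with its right-hand side multiplied by $1-p$, and we sum as before. The first constant becomes $2p/(1-p)$. This is at most $16$ for $p\le8/9$ and at most $32$ for $p\le16/17$. $\square$

## D WHY THE CONVENTIONS ARE NEEDED

These examples are not used in the proof. All have $d=q=\alpha=L=1$, $\sigma=\delta_1=0$ and uniform weights, so $g^k=0$ for $k\ge0$. Unless stated otherwise, $g^{-1}=0$ and $p=1$.

**Smoothness of $f$ alone.** Let $M=l=2$ and $f_{1,2}(x)=x^2/2\pm\phi(x)$. Choose a smooth $\phi$ with $|\phi'|\le2$ and

$$\phi'(1)=2,\qquad\phi'(1-3\gamma)=\gamma-2,\qquad\phi'(1+\gamma)=2-\gamma .$$

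Then $f$ is $1$-smooth, and Assumption 3 holds with $\delta_2=4$. Starting from $x=1$, the first client computes the gradients $3$ and $-1-2\gamma$, and the second computes $-1$ and $-1+2\gamma$. These sum to zero, so the server never moves and the left-hand side of (2) equals $1$. The right-hand side is below $1$ for small $\gamma$ and large $K$.

**A non-zero initial surrogate.** Let $M=1$, $\delta_2=0$, $f(x)=x^2/2$, $x^{0,0}=0$ and $\theta g^{-1}\ne0$. The right-hand side of (2) is zero, but $x^{1,0}=-\gamma\theta g^{-1}$ is not stationary. So (2) fails for $K=2$.

**Empty epochs.** Use the law of Remark 1 with $p>16/17$, and fix $c$ with $\mathbb EH^k=\frac{1-p}p<c<\frac1{16}$. Let $M=1$, $\delta_2=0$, $f'(x)=\max\{-1,\min\{x,1\}\}$ and $x^{0,0}=1+c\gamma lK$. Each round moves the iterate by at most $\gamma l$. By the law of large numbers, the first $K$ epochs contain at most $cK$ rounds with probability tending to one, and in that event $f'(x^{k,0})=1$ for all $k<K$. The left-hand side of (2) therefore tends to $1$ as $K\to\infty$. Since $\Delta=\frac12+c\gamma lK$, the right-hand side tends to $16c<1$.
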